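\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Sup}{Sup}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\Nv}{N_{\rm vec}}
\newcommand{\No}{N_{\rm op}}

\title{Lagrange duality with finitely many multipliers in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Strong duality represents the infimal set of a convex vector or set-valued problem as a supremum over infinitely many Lagrange multipliers. We show that, under the same assumptions, the duality gap on any order interval can be reduced to relative size $\eps$ by a number of multipliers which depends only on $\eps$ and the dimensions. For $m$ constraints and $n+1$ objectives, the worst-case number of vector multipliers is of order $\eps^{-\min\{m,n/2\}}$, up to a logarithmic factor if $n=2m$. For operator multipliers and $m<n$ inequality constraints, the optimal exponent is $mn/(m+n)$. Thus vectors and operators give the same dual value, but operators can approach it at a strictly better rate.
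\end{abstract}

\section{Introduction}

The optimal value of a vector optimization problem can be described by an infimal set in the sense of Nieuwenhuis \cite{Nie} and Tanino \cite{Tan}. L\"ohne \cite{Loe} proved strong Lagrange duality in this framework under convexity and Slater's condition. Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer \cite{HLRT} showed that these assumptions make the problem stable, so that each point of the infimal set has a multiplier of its own, and they derived strong duality from stability. Their multipliers are vectors, and duality with operators follows as a corollary. For related theories see Bo\c{t}, Grad and Wanka \cite{BGW} and Hamel and L\"ohne \cite{HL}.

Later work has refined the assumptions and varied the dual variables. Dinh and Long \cite{DL1,DL2} characterized stable strong duality for operator duals. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} used processes as multipliers for nonconvex problems. Bound sets generated by matrix multipliers for multiobjective integer programs were studied by Dunbar, Sinha and Schaefer \cite{DSS}, Brun, Perini, Sinha and Schaefer \cite{BPSS}, and Cairo, Amorosi, Dell'Olmo and Say{\i}n \cite{CADS}.

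Quantitative results are available for approximation by halfspaces. A convex body in $\R^{n+1}$ can be approximated to accuracy $\eps$ by a polytope with $O(\eps^{-n/2})$ facets or vertices (Dudley \cite{Dud}, Bronshtein and Ivanov \cite{BI}). Ararat, Ulus and Umer \cite{AUU} obtained this rate for an algorithm for bounded convex vector problems; see also Alshahrani \cite{Als}. Under Slater's condition each supporting halfspace comes with a multiplier, so $O(\eps^{-n/2})$ multipliers suffice for such problems. We know of no better general bound in the literature. However, a single multiplier produces a whole hypersurface of lower bounds, which may be curved. The optimality of the rate for halfspaces therefore says nothing about multipliers.

For a stable scalar problem, one multiplier closes the duality gap. For a vector problem the multiplier changes along the infimal set, and the duality theorem of \cite{HLRT} does not say how many are needed. Making the set of dual variables small is among the aims named in \cite{HLRT}.

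In this paper we strengthen that theorem by determining how small the set can be. Let the constraint space have dimension $m$ and the objective space dimension $n+1$. We ask for a set of multipliers whose dual value is within $\eps R$ of the primal value on an order interval of height $R$. In the worst case, the size of a smallest such set is $\eps^{-\alpha+o(1)}$ for vectors and $\eps^{-\beta+o(1)}$ for positive operators, where
\begin{equation}\label{exponents}
\alpha=\min\Big\{m,\frac n2\Big\},\qquad \beta=\min\Big\{\frac{mn}{m+n},\frac n2\Big\}.
\end{equation}
The bounds involve no Lipschitz constants, no Slater margin and no bound on the multipliers. In particular, $O(m\ln (2m))\,\eps^{-m}$ vectors suffice for any number of objectives, even infinitely many. We have $\beta<\alpha$ exactly when $m<n$. For one constraint and four objectives, for example, the exponents are $1$ and $3/4$.

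For vectors our bounds match up to constants unless $n=2m$. In that case, and for operators, a logarithmic gap remains. The operator result concerns ordinary inequality constraints. All results are existence statements, and we do not discuss the cost of finding the multipliers.

Several ideas are borrowed. The upper bound with exponent $n/2$ is Dudley's argument in Minty's parametrization \cite{Min}, and we claim no novelty for it. The bound with exponent $m$ uses a covering theorem of Rogers and Zong \cite{RZ}. The lower bound for vectors is modelled on the Cantor set constructions of Whitney \cite{Whi} and Kaufman \cite{Kau}. For operators we use the principle that small caps are few because their polar caps are large, as in Arya, Arya, da Fonseca and Mount \cite{AAFM}, and we stab large convex sets by flats, a problem studied by Har-Peled and Jones \cite{HJ}. The moment estimate in the last proof is in the spirit of Berman's local nondeterminism \cite{Ber}.

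Section 2 collects the notions and tools we need. Section 3 treats vectors as dual variables, and Section 4 treats operators.

\section{Preliminaries}

\subsection{Infimal sets and their scalar description}

Let $Y$ be a real separated linear topological space, ordered by a convex cone $C\ni0$ with $\emptyset\ne\Int C\ne Y$, and fix $c\in\Int C$. For $A\subseteq Y$, the \emph{infimal set} $\Inf A$ is $\{+\infty\}$ if $A=\emptyset$ and $\{-\infty\}$ if $\cl(A+C)=Y$. Otherwise it consists of the points $y\in\cl(A+C)$ for which $y-\Int C$ misses $\cl(A+C)$. We put $\Sup A=-\Inf(-A)$, and an element $-\infty$ is ignored when a supremal set is formed. We write $A\preccurlyeq A'$ if $\cl(A+C)\supseteq\cl(A'+C)$.

We use the functional of Gerth and Weidner \cite{GW} and a base of the dual cone,
\[
\xi(y)=\inf\{t\in\R\mid y\le tc\},\qquad B=\{w\in Y^*\mid w\ge0\text{ on }C,\ \scp{w,c}=1\}.
\]
The function $\xi$ is finite, continuous, sublinear and monotone. It satisfies $\xi(y+tc)=\xi(y)+t$, $\{\xi<0\}=-\Int C$ and $\xi(y)=\max_{w\in B}\scp{w,y}$.

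For nonempty $A\subseteq Y$ let $\sigma_A(y)=\inf_{a\in A}\xi(a-y)$. Then
\begin{equation}\label{lip}
\sigma_A(y)\ge\sigma_A(y')-\xi(y-y'),\qquad \sigma_A(y+tc)=\sigma_A(y)-t.
\end{equation}
So $\sigma_A$ is either identically $-\infty$, or finite and continuous.

\begin{lemma}\label{lem_scalar}
If $\sigma_A$ is finite, then $\Inf A=\{\sigma_A=0\}$; otherwise $\Inf A=\{-\infty\}$. If $\sup_i\sigma_{A_i}$ is finite, then $\Sup\bigcup_i\Inf A_i=\{\sup_i\sigma_{A_i}=0\}$.
\end{lemma}
\begin{proof}
We have $\{\sigma_A<0\}=A+\Int C$ and hence $\{\sigma_A\le0\}=\cl(A+C)$. With \eqref{lip} this gives the first statement. By symmetry, $\Sup E$ is the zero set of $y\mapsto\sup_{e\in E}(-\xi(y-e))$ whenever this function is finite. For $E=\Inf A\subseteq Y$ the function equals $\sigma_A$, because $-\xi(y-e)\le\sigma_A(y)$ by \eqref{lip}, with equality for $e=y+\sigma_A(y)c$. Taking unions proves the second statement.
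\end{proof}

\subsection{Lagrange duality}

Let $X$ be a linear space, $U$ a separated locally convex space, and $D\subsetneq U$ a closed convex cone with nonempty interior and positive dual cone $D^+\subseteq U^*$. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows U$ consider
\begin{equation}\label{P}\tag{P}
\bar p=\Inf\bigcup_{x\in S}F(x),\qquad S=\{x\in X\mid G(x)\cap-D\ne\emptyset\}.
\end{equation}
An empty value of $F$ plays the role of $+\infty$. \emph{We assume throughout that $\bar p\subseteq Y$.} Put
\[
Q=\bigcup_{x\in X}F(x)\times G(x).
\]
We call \eqref{P} \emph{convex} if $Q+C\times D$ is convex. This is the case if $F$ is $C$-convex and $G$ is $D$-convex. \emph{Slater's condition} means that some $(z_0,u_0)\in Q$ has $u_0\in-\Int D$.

Let $\LL_+$ be the set of continuous linear operators $T:U\to Y$ with $T(D)\subseteq C$. For $T\in\LL_+$ set
\[
\Phi(T)=\Inf\{z+Tu\mid(z,u)\in Q\},\qquad \sigma(y,T)=\inf_{(z,u)\in Q}\xi(z+Tu-y).
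\]
We identify a vector $\lambda\in D^+$ with the operator $\scp{\lambda,\cdot}c$. Then $\Phi(\lambda)$ is the dual objective of \cite{HLRT}, and vectors outside $D^+$ do not contribute to the dual value \cite[Lemma 4.1]{HLRT}. The function
\[
\sigma(y,\lambda)=\inf_{(z,u)\in Q}\big(\xi(z-y)+\scp{\lambda,u}\big)
\]
is concave and upper semicontinuous in $\lambda$.

Restricting the infimum to $u\in-D$ gives \emph{weak duality}: $\sigma(y,T)\le0$ for $y\in\bar p$ and $T\in\LL_+$. \emph{Strong duality} is the equation
\[
\Sup\bigcup_{\lambda\in D^+}\Phi(\lambda)=\bar p.
\]
By Lemma \ref{lem_scalar} and \eqref{lip}, it holds if and only if $\sup_{\lambda\in D^+}\sigma(y,\lambda)=0$ for all $y\in\bar p$. The vectors with $\sigma(y,\lambda)=0$ are the positive subgradients of the perturbation map at $(0,y)$ \cite[Lemma 3.3]{HLRT}. The problem is \emph{stable} if every $y\in\bar p$ has such a vector.

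We also need the jointly concave function
\[
h(w,\lambda)=\inf_{(z,u)\in Q}\big(\scp{w,z}+\scp{\lambda,u}\big),\qquad (w,\lambda)\in B\times D^+.
\]
Part (iii) of the next lemma is the stability theorem \cite[Theorems 3.7 and 3.8]{HLRT}.

\begin{lemma}\label{lem_lin}
Let $y\in Y$ and $T\in\LL_+$.
\begin{enumerate}[(i)]
\item $\sigma(y,T)\ge h(w,w\circ T)-\scp{w,y}$ for all $w\in B$. In particular, $h(w,\lambda)\le\scp{w,y}$ for $y\in\bar p$ and all $(w,\lambda)\in B\times D^+$.
\item If \eqref{P} is convex and $\sigma(y,T)$ is finite, then the first inequality in (i) is an equation for some $w\in B$.
\item If \eqref{P} is convex and satisfies Slater's condition, then it is stable, and strong duality holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use $\xi\ge w$, weak duality, and the fact that $w\circ T=\lambda$ for $T=\scp{\lambda,\cdot}c$.

(ii) The set $\{z+Tu\mid (z,u)\in Q\}+C$ is a linear image of $Q+C\times D$, so it is convex. It misses $y+\sigma(y,T)c-\Int C$. Separate the two sets and normalize the functional.

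(iii) Let $y\in\bar p$. The set $Q+C\times D$ misses $(y-\Int C)\times(-\Int D)$. Separation gives $(w,\lambda)\ne0$, nonnegative on $C\times D$, with $\scp{w,z-y}+\scp{\lambda,u}\ge0$ on $Q$. Slater's condition excludes $w=0$, so we may assume $w\in B$. Then $\sigma(y,\lambda)\ge0$ by (i).
\end{proof}

\subsection{Tools from convex geometry}\label{sec_tools}

We write $|\cdot|$ for the Euclidean norm and $\BB$ for its closed unit ball. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on the dimensions $m$ and $n$. Let $\vartheta_1=1$ and $\vartheta_k=k\ln k+k\ln\ln k+5k$ for $k\ge2$.

\begin{theorem}[\cite{Rog,RZ}]\label{th_RZ}
If $K_1,K_2\subseteq\R^k$ are convex bodies, then $K_1$ is covered by at most $\vartheta_k\vol(K_1-K_2)/\vol(K_2)$ translates of $K_2$.
\end{theorem}

The next statement is John's theorem, applied in the affine hull of $Z$.

\begin{theorem}[\cite{John}]\label{th_John}
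For every nonempty compact convex set $Z\subseteq\R^n$ there are a point $\hat s$ and a symmetric positive semidefinite matrix $A$ with $\hat s+A\BB\subseteq Z\subseteq\hat s+nA\BB$.
\end{theorem}

Suppose that $\dim Y=n+1<\infty$. Then $B$ is compact and $\dim B\le n$. Our upper bounds are nondecreasing in $n$, so in their proofs we may replace $n$ by $\dim B$. If $\dim B=0$, then $\xi$ is linear and constant on $\bar p$, and a multiplier that serves one point of $\bar p$ serves all. So let $n=\dim B\ge1$.

By Theorem \ref{th_John} there is an affine bijection $s\mapsto w(s)$ from a set $B'$ with $\BB\subseteq B'\subseteq n\BB\subseteq\R^n$ onto $B$. Write
\[
\scp{w(s),y}=\tau(y)+\scp{s,\theta(y)}.
\]
Every affine function on $B'$ arises in this way from some $y\in Y$, because $B$ lies in a hyperplane that avoids the origin. If $0\le y\le c$, the function takes values in $[0,1]$, and so $|\theta(y)|\le1/2$. Finally, for $0<\eta\le1$, the usual volume argument shows that every subset of $\{y\mid 0\le y\le c\}$ contains an $\eta$-net of at most $(3/\eta)^{n+1}$ points for the seminorm $\max\{\xi(y),\xi(-y)\}$.

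\section{Stability and duality with finitely many vectors}

We measure the duality gap on a bounded part of the objective space, in the spirit of the regions of interest in \cite{DKL}. A \emph{window of height $R>0$} is an order interval $I=\{y\mid y_0\le y\le y_0+Rc\}$.

\begin{definition}
Let $0<\eps<1$. A set $\Lambda\subseteq\LL_+$ is \emph{$\eps$-exact} on $I$ if for every $y\in\bar p\cap I$ there are $T\in\Lambda$ and $t\in[0,\eps R]$ with $y-tc\in\Phi(T)$.
\end{definition}

The condition on $T$ is equivalent to $\sigma(y,T)\ge-\eps R$. For vectors it says that $\Lambda$ contains an approximate subgradient at every point of $\bar p\cap I$. Replacing $F$ by $(F-y_0)/R$ and $T$ by $T/R$, we assume in all proofs that $y_0=0$ and $R=1$. We put $V=\bar p\cap I$ and may assume $V\ne\emptyset$.

By Lemma \ref{lem_lin}(iii), the next theorem applies under the assumptions of \cite{HLRT} as soon as $U$ or $Y$ is finite-dimensional. If $\dim Y<\infty$, it can also be combined with any other condition that guarantees strong duality. Part (i) does not use convexity.

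\begin{theorem}[strong duality with finitely many vectors]\label{th_upper}
Let strong duality hold, let $I$ be a window, and let $0<\eps<1$.
\begin{enumerate}[(i)]
\item Let $\dim U=m<\infty$, and assume Slater's condition or $\dim Y<\infty$. Then some $\Lambda\subseteq D^+$ with $|\Lambda|\le\vartheta_m\eps^{-m}$ is $\eps$-exact on $I$.
\item Let $\dim Y=n+1<\infty$, and let \eqref{P} be convex. Then some $\Lambda\subseteq D^+$ with $|\Lambda|\le(2n+2)^n\eps^{-n/2}$ is $\eps$-exact on $I$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $0<\eta<\eps$. For $y\in V$ choose $\lambda_y\in D^+$ with $\sigma(y,\lambda_y)\ge-\eta$. We can arrange that these vectors form a bounded set. Under Slater's condition this is automatic, since $\scp{\lambda_y,-u_0}\le\xi(z_0)+1$ and $-u_0\in\Int D$. If $\dim Y<\infty$, choose multipliers of accuracy $\eta/2$ on a finite $\eta/2$-net of $V$ and use \eqref{lip}.

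Let $K\subseteq D^+$ be the closed convex hull of the vectors $\lambda_y$. For $y,y'\in V$ we have $\xi(y-y')\le1$, so $\sigma(y,\lambda_{y'})\ge-1-\eta$ by \eqref{lip}. Hence $\sigma(y,\cdot)\ge-1-\eta$ on $K$. With $t=\eps-\eta$, concavity yields
\begin{equation}\label{homothet}
\sigma(y,\cdot)\ge-(1-t)\eta-t(1+\eta)=-\eps\quad\text{on }(1-t)\lambda_y+tK.
\end{equation}
If $K$ is a point, we are done. Otherwise apply Theorem \ref{th_RZ} in dimension $k=\dim K\le m$ to translates of $K_1=(1-t)K$ and $K_2=-tK$. Since $K_1-K_2=K$, the set $(1-t)K$ is covered by at most $\vartheta_kt^{-k}\le\vartheta_mt^{-m}$ sets $\mu-tK$. We may assume that each of them meets $(1-t)K$, so that $\mu\in K$.

For every $y\in V$, one of these sets contains $(1-t)\lambda_y$, that is, $\mu\in(1-t)\lambda_y+tK$. By \eqref{homothet} the vectors $\mu$ form an $\eps$-exact set. The least size of such a set is therefore at most $\vartheta_m(\eps-\eta)^{-m}$, and we let $\eta\to0$.

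(ii) By strong duality and Lemma \ref{lem_lin}(ii), every $y\in V$ has a pair $(s_y,\lambda_y)\in B'\times D^+$ with $h(w(s_y),\lambda_y)\ge\scp{w(s_y),y}-\eps/4$. By Lemma \ref{lem_lin}(i), $\scp{w(s_y),y'-y}\ge-\eps/4$ for all $y'\in V$. Put $\mu_y=s_y-\theta(y)\in(n+\frac12)\BB$. Then
\begin{align*}
\sigma(y,\lambda_{y'})&\ge\scp{w(s_{y'}),y'-y}-\eps/4\\
&\ge\scp{s_{y'}-s_y,\theta(y')-\theta(y)}-\eps/2\;\ge\;-\tfrac14|\mu_{y'}-\mu_y|^2-\eps/2.
\end{align*}
A maximal $\sqrt\eps$-separated set of points $\mu_y$ has at most $(1+(2n+1)/\sqrt\eps)^n$ elements. The corresponding vectors $\lambda_y$ form an $\eps$-exact set.
\end{proof}

\begin{remark}
For bounded multiobjective problems no window is needed. Let $C=\R^{n+1}_+$, $c=(1,\dots,1)$ and $F(X)\subseteq[0,R]^{n+1}$. Each $y\in\bar p$ is nonnegative and has a coordinate that is at most $R$. Truncating the coordinates of $y$ at $2R$ therefore changes none of the numbers $\xi(z-y)$, $z\in F(X)$. So a set $\Lambda\subseteq D^+$ that is $\eps/2$-exact on $[0,2R]^{n+1}$ satisfies
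\[
\bar p-\eps Rc\;\preccurlyeq\;\Sup\bigcup_{\lambda\in\Lambda}\Phi(\lambda)\;\preccurlyeq\;\bar p.
\]
\end{remark}

We turn to lower bounds. Take $Y=\R^{n+1}$, $C=\R^{n+1}_+$, $c=(1,\dots,1)$, $U=\R^m$, $D=\R^m_+$ and $I=[0,1]^{n+1}$. Suppose that finitely many triples $(w_j,y_j,\lambda_j)\in B\times I\times\R^m_+$ satisfy
\[
g_{ij}:=\scp{w_j,y_i-y_j}\ge0\quad\text{for all }i,j.
\]
Their \emph{test problem} is the linear problem with $X=Y\times U$,
\begin{equation}\label{test}
Q=\{(z,u)\mid\scp{w_j,z-y_j}+\scp{\lambda_j,u}\ge0\text{ for all }j\},
\end{equation}
$G(z,u)=\{u\}$, and $F(z,u)=\{z\}$ on $Q$, with $F$ empty elsewhere.

\begin{lemma}\label{lem_test}
The test problem is convex, satisfies Slater's condition, and has $y_i\in\bar p$ for all $i$. If $T\in\LL_+$ and $\sigma(y_i,T)\ge-\eps$, then there is a probability vector $\pi$ with
\[
\sum_j\pi_jg_{ij}\le\eps,\qquad \sum_j\pi_j\lambda_j=T^\top\sum_j\pi_jw_j.
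\]
If $T$ is a vector $\lambda$, the second condition reads $\sum_j\pi_j\lambda_j=\lambda$.
\end{lemma}
\begin{proof}
We have $Q+C\times D=Q$, and for every $u$ the point $(tc,u)$ lies in $Q$ for large $t$. The set $F(S)=\{z\mid(z,0)\in Q\}$ contains $y_i$, and $y_i$ minimizes $w_i$ on it. This proves the first statement. For $u\in\R^m$ let
\[
t(u)=\max_j\big(-g_{ij}-\scp{\lambda_j-T^\top w_j,u}\big).
\]
Then $(y_i+t(u)c-Tu,u)\in Q$, and so $t(u)\ge\sigma(y_i,T)\ge-\eps$. Linear programming duality for $\min_ut(u)$ gives $\pi$.
\end{proof}

Any finite family of points $(s_j,\lambda_j)\in[0,L]^n\times\R^m_+$ defines a test problem as follows. With $\bar s=s/L$, put
\[
\tilde w(s)=\Big(\frac{\bar s}n,\,1-\frac1n\sum_{k=1}^n\bar s_k\Big),\qquad
\tilde y(s)=\Big(\frac23+\frac{|\bar s|^2}{3n}\Big)c-\frac23(\bar s,0).
\]
Then $w_j=\tilde w(s_j)\in B$, $y_j=\tilde y(s_j)\in I$, and
\begin{equation}\label{quadratic}
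g_{ij}=\frac{|s_i-s_j|^2}{3nL^2}.
\end{equation}

For $m,n\ge1$, let $\Nv(m,n,\eps)$ be the least $N$ such that every convex problem with Slater's condition, $\dim U=m$ and $\dim Y=n+1$ has, on every window, an $\eps$-exact set of at most $N$ vectors.

\begin{theorem}\label{th_vec}
Let $0<\eps\le1/2$. If $n\ne2m$, then
\[
\eps^{-\min\{m,n/2\}}\lesssim\Nv(m,n,\eps)\lesssim\eps^{-\min\{m,n/2\}}.
\]
If $n=2m$, then $\eps^{-m}(\ln\frac1\eps)^{-2m}\lesssim\Nv(m,n,\eps)\lesssim\eps^{-m}$. Moreover, if $n\ge\eps^{-m}$, then
\[
(1-\eps)^m\eps^{-m}\le\Nv(m,n,\eps)\le\vartheta_m\eps^{-m}.
\]
All lower bounds hold already for linear problems.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{th_upper}. For the lower bounds, let $k\ge1$ and $J=\{0,\dots,2^{nk}-1\}^m$. We construct points $s_j\in[0,L_k]^n$, $j\in J$, with
\begin{equation}\label{holder}
|s_i-s_j|^2\ge|i-j|_\infty.
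\end{equation}
Expand $j=\sum_{l=0}^{k-1}2^{nl}j^{(l)}$ with digits $j^{(l)}\in\{0,\dots,2^n-1\}^m$. Fix a bijection $\chi$ from this digit set onto $\{0,\dots,2^m-1\}^n$. Define
\[
L_0=0,\qquad H_l=L_l+2^{n(l+1)/2},\qquad L_{l+1}=L_l+(2^m-1)H_l,\qquad s_j=\sum_{l=0}^{k-1}H_l\chi(j^{(l)}).
\]
Let $l$ be the highest position at which the digits of $i$ and $j$ differ. Then $|i-j|_\infty<2^{n(l+1)}$ and $|s_i-s_j|_\infty\ge H_l-L_l=2^{n(l+1)/2}$, which proves \eqref{holder}. Since $L_{l+1}\le2^mH_l$, we have
\[
L_k\le2^{m(k+1)}\sum_{l=1}^k2^{(n/2-m)l}\lesssim
\begin{cases}2^{mk}&\text{if }n<2m,\\ k2^{mk}&\text{if }n=2m,\\ 2^{nk/2}&\text{if }n>2m.\end{cases}
\]

Consider the test problem of the points $(s_j,\lambda_j)$ with $\lambda_j=j$ and $L=L_k$. Suppose that $9nL_k^2\eps\le1$ and $\sigma(y_i,\lambda)\ge-\eps$. Lemma \ref{lem_test}, \eqref{quadratic} and \eqref{holder} give
\[
|\lambda-i|_\infty\le\sum_j\pi_j|j-i|_\infty\le3nL_k^2\eps\le\tfrac13.
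\]
So no vector serves two of the points $y_i$, and $\Nv(m,n,\eps)\ge|J|=2^{mnk}$. Take the largest $k$ with $9nL_k^2\eps\le1$. Then $k\lesssim\ln\frac1\eps$ and $L_{k+1}\gtrsim\eps^{-1/2}$. In the three cases we get, respectively,
\[
2^{mnk}\gtrsim\eps^{-n/2},\qquad 2^{mnk}\gtrsim\eps^{-m}(\ln\tfrac1\eps)^{-2m},\qquad 2^{mnk}\gtrsim\eps^{-m}.
\]
If there is no such $k\ge1$, then $\eps\gtrsim1$ and the bounds are trivial.

For the last statement, let $k=\lceil1/\eps\rceil-1$ and identify $J=\{0,\dots,k-1\}^m$ with a set of coordinates of $\R^{n+1}$. Take $w_j=e_j$, $y_j=c-e_j$ and $\lambda_j=j$, where $e_j$ is the unit vector. Then $g_{ij}=1$ for $i\ne j$. By Lemma \ref{lem_test}, $\sigma(y_i,\lambda)\ge-\eps$ forces $\lambda\in(1-\eps)i+\eps[0,k-1]^m$. These $k^m$ cubes are disjoint because $k\eps<1$.
\end{proof}

The last statement shows that no finite bound is possible when both dimensions are unrestricted.

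\begin{remark}
Theorem \ref{th_upper}(ii) fails without convexity, even for stable problems. Let $m=n$ and $J=\{0,\dots,\lfloor1/(6n^2\eps)\rfloor\}^n$. Put $\lambda_j=j$ and $y_j=\frac12c+3n\eps\,(j,-\sum_kj_k)$. In \eqref{test} and in the definition of $g_{ij}$, replace each functional $w_j$ by $\xi$. Then $g_{ij}\ge3\eps|i-j|_\infty$, and $\bar p=\{y\mid\min_j\xi(y-y_j)=0\}$ contains all $y_i$. Since $\sigma(y_j,\lambda_j)\ge0$, the problem is stable by \eqref{lip}. For vectors, the proof of the second statement of Lemma \ref{lem_test} is unchanged. Hence $\sigma(y_i,\lambda)\ge-\eps$ implies $|\lambda-i|_\infty\le1/3$, and $\gtrsim\eps^{-n}$ vectors are needed.
\end{remark}

\section{Duality with finitely many operators}

By Lemma \ref{lem_lin}(i) and (ii), vectors and positive operators give the same dual value for a convex problem. They differ in the number of multipliers required. The reason is visible in Lemma \ref{lem_lin}(i): an operator supplies a multiplier $w\circ T$ that varies affinely with the weight $w$, whereas a vector supplies a constant one.

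In this section $U=\R^m$, $D=\R^m_+$ and $\dim Y=n+1$, where $m,n\ge1$. The exponent $\beta$ is given by \eqref{exponents}.

\begin{theorem}[strong duality with finitely many operators]\label{th_op}
Let \eqref{P} be convex and let strong duality hold. For every window and $0<\eps\le1/2$ there is an $\eps$-exact set $\Lambda\subseteq\LL_+$ with
\[
|\Lambda|\lesssim\eps^{-\beta}(\ln\tfrac1\eps)^{m+1}.
\]
\end{theorem}

We prepare the proof by a reduction and two lemmas. For $m\ge n$ the claim follows from Theorem \ref{th_upper}(ii). So let $m<n$, in which case $\beta=mn/(m+n)$. We use the coordinates of Section \ref{sec_tools}.

Choose an $\eps$-net $y_1,\dots,y_M$ in $V$ with $M\le(3/\eps)^{n+1}$, and put $\theta_i=\theta(y_i)$. By strong duality and Lemma \ref{lem_lin}(ii), there are $(s_j,\lambda_j)\in B'\times\R^m_+$ with
\[
h_j:=h(w(s_j),\lambda_j)\ge\scp{w(s_j),y_j}-\eps/2.
\]
For a probability vector $\pi\in\R^M$ set
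\[
s(\pi)=\sum_j\pi_js_j,\qquad\lambda(\pi)=\sum_j\pi_j\lambda_j,\qquad g_i(\pi)=\scp{w(s(\pi)),y_i}-\sum_j\pi_jh_j.
\]
Lemma \ref{lem_lin}(i) and the concavity of $h$ show that $0\le g_i\le2$ and
\begin{equation}\label{serve}
w(s(\pi))\circ T=\lambda(\pi)\quad\Longrightarrow\quad\sigma(y_i,T)\ge-g_i(\pi).
\end{equation}

Let $\bar\pi$ be the uniform distribution. We may assume that all coordinates of $\bar\lambda=\lambda(\bar\pi)$ are positive. Indeed, a coordinate that vanishes in $\bar\lambda$ vanishes in all $\lambda_j$. It can be omitted from what follows by setting the corresponding column of $T$ to zero, and this only decreases $m$ and $\beta$. If no coordinate remains, $T=0$ serves all $y_i$.

On the convex hull of $s_1,\dots,s_M$ define
\[
\gamma_i(s)=\min\{g_i(\pi)\mid s(\pi)=s\}.
\]
These functions are convex and nonnegative, and $\gamma_i(s_i)\le\eps/2$. The minimizers $\pi$ do not depend on $i$. Hence $\gamma_i-\gamma_j$ is the restriction of an affine function with gradient $\theta_i-\theta_j$. Moreover, by \eqref{serve}, every $s$ has a vector $\lambda^s\in\R^m_+$ with
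\begin{equation}\label{common}
\sigma(y_i,\lambda^s)\ge-\gamma_i(s)\quad\text{for all }i.
\end{equation}
Apply Theorem \ref{th_John} to the polytope $Z_i=\{\gamma_i\le\eps\}$ to get
\[
\hat s_i+A_i\BB\subseteq Z_i\subseteq\hat s_i+nA_i\BB.
\]
Let $r_{i1}\ge\dots\ge r_{in}\ge0$ be the eigenvalues of $A_i$; they are at most $n$. We call $i$ \emph{thin} if $r_{i1}\cdots r_{im}<\eps^\beta$, and \emph{thick} otherwise.

\begin{lemma}\label{lem_thin}
There is a set of $\lesssim\eps^{-\beta}$ vectors which contains, for every thin $i$, some $\lambda$ with $\sigma(y_i,\lambda)\ge-4\eps$.
\end{lemma}
\begin{proof}
Put $\kappa=1/(60n)$ and $A_i'=\eps(A_i+\eps\,\mathrm{Id})^{-1}$, so that $\|A_i'\|\le1$ and $\|A_i'A_i\|\le\eps$. Consider the ellipsoids
\[
\Omega_i=\hat s_i-\theta_i+\kappa(A_i+A_i')\BB\subseteq(n+1)\BB.
\]
We claim that
\begin{equation}\label{claim}
\Omega_i\cap\Omega_j\ne\emptyset\quad\Longrightarrow\quad t:=\gamma_i(\hat s_j)+\gamma_j(\hat s_i)\le4\eps.
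\end{equation}

Suppose that the ellipsoids meet and $t>4\eps$. There are $a_i\in A_i\BB$, $b_i\in A_i'\BB$, $a_j\in A_j\BB$ and $b_j\in A_j'\BB$ with
\[
v:=(\hat s_j+\kappa a_j)-(\hat s_i+\kappa a_i)=\theta_j-\theta_i+\kappa(b_i-b_j).
\]
Evaluating $\gamma_i-\gamma_j$ at the two centres gives
\[
\scp{\hat s_j-\hat s_i,\theta_i-\theta_j}=t-\gamma_i(\hat s_i)-\gamma_j(\hat s_j)\ge t/2.
\]
The function $\gamma_i-\gamma_j$ is at most $t$ at $\hat s_j$ and at least $-\eps$ at $\hat s_j\pm a_j$. Therefore
\[
|\scp{a_j,\theta_i-\theta_j}|\le t+\eps\le2t,\qquad \gamma_i(\hat s_j+\kappa a_j)\le\eps+t+(t+\eps)\le3t.
\]
If $\gamma_i(s)\le3t$, then $s_i+\frac{\eps}{6t}(s-s_i)\in Z_i$ by convexity. The vector $v$ is a difference of two such points $s$. Hence $v\in\frac{12nt}{\eps}A_i\BB$, and so $|\scp{v,b_i}|\le12nt$.

The same estimates hold with $i$ and $j$ exchanged. Consequently
\[
-|v|^2=\scp{v,\theta_i-\theta_j}+\kappa\scp{v,b_j-b_i}\ge t/2-4\kappa t-24n\kappa t>0.
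\]
This contradiction proves \eqref{claim}.

Next let $i$ be thin and write $r_k=r_{ik}$. We have $\vol\Omega_i=\kappa^n\nu\vol\BB$, where
\[
\nu=\prod_{k=1}^n\psi(r_k),\qquad\psi(r)=r+\frac{\eps}{r+\eps}.
\]
Note that $\psi(r)\ge2\sqrt\eps-\eps\ge\sqrt\eps$ and $\psi(r)\ge\eps/(2\max\{r,\eps\})$. If $r_m\le\eps$, then
$\nu\ge2^{-n}\eps^{(m-1)/2}\ge2^{-n}\eps^\beta$, because $\beta\ge m/2$. If $r_m>\eps$, then
\[
\nu\ge\frac{2^{-n}\eps^n}{r_1\cdots r_m\,r_m^{n-m}}\ge\frac{2^{-n}\eps^n}{(r_1\cdots r_m)^{n/m}}\ge2^{-n}\eps^{n-\beta n/m}=2^{-n}\eps^\beta.
\]
So a maximal family of thin indices $j$ with pairwise disjoint $\Omega_j$ has $\lesssim\eps^{-\beta}$ members. By maximality, \eqref{claim} and \eqref{common}, the corresponding vectors $\lambda^{\hat s_j}$ have the required property.
\end{proof}

\begin{lemma}\label{lem_thick}
There is a set of $\lesssim\eps^{-\beta}(\ln\frac1\eps)^{m+1}$ positive operators which contains, for every thick $i$, some $T$ with $\sigma(y_i,T)\ge-3\eps$.
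\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of all $\rho\in\R^m$ such that each $\rho_l/\bar\lambda_l$ is an integer power of $2$ in $[\eps/8,M]$. Then $|\mathcal R|\lesssim(\ln\frac1\eps)^m$. Choose $a_1,\dots,a_m\in\frac1{2n}\BB$ and $b\in[1,8m+9]^m$ uniformly and independently at random. For $\rho\in\mathcal R$ take an operator $T_\rho$ with
\[
\scp{w(s),T_\rho e_l}=\rho_l\big(b_l+\scp{a_l,s}\big)\qquad(s\in B',\ l=1,\dots,m).
\]
The right-hand side is positive on $B'$. Hence $T_\rho e_l\in\Int C$ and $T_\rho\in\LL_+$.

Fix a thick $i$, write $r_k=r_{ik}$, and let $f_1,\dots,f_m$ be corresponding orthonormal eigenvectors of $A_i$. Choose probability vectors $\pi^0,\dots,\pi^m$ with $g_i(\pi^k)\le\eps$, $s(\pi^0)=\hat s_i$ and $s(\pi^k)=\hat s_i+r_kf_k$ for $k\ge1$. Let $\hat\pi$ be their mean, and put
\[
\pi^*=\eps\bar\pi+(1-\eps)\hat\pi,\qquad
\Gamma=\mathrm{conv}\Big\{\eps\bar\pi+\frac{1-\eps}2(\hat\pi+\pi^k)\;\Big|\;k=0,\dots,m\Big\}.
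\]
Every $\pi\in\Gamma$ satisfies $g_i(\pi)\le3\eps$ and, componentwise, $\frac12\pi^*\le\pi\le(m+1)\pi^*$.

Since $\eps\bar\pi\le\pi^*\le M\bar\pi$, there is $\rho\in\mathcal R$ with $4\rho_l\le\lambda(\pi^*)_l<8\rho_l$ for all $l$. For this $\rho$ we have $\lambda(\pi)_l/\rho_l\in[2,8m+8]$ on $\Gamma$. So the affine map
\[
\Psi(\pi)=\big(\lambda(\pi)_l/\rho_l-\scp{a_l,s(\pi)}\big)_{l=1}^m
\]
sends $\Gamma$ into $[1,8m+9]^m$. If $b\in\Psi(\Gamma)$, then $\sigma(y_i,T_\rho)\ge-3\eps$ by \eqref{serve}.

The simplex $\Psi(\Gamma)$ has volume
\[
\frac1{m!}\Big|\det\Big(E_{lk}-\frac{1-\eps}2\,r_k\scp{a_l,f_k}\Big)_{l,k=1}^m\Big|,
\]
where the matrix $E$ is not random. For a symmetric integrable random variable $\zeta$ and a constant $e$ one has $\mathbb E|e+\zeta|\ge\mathbb E|\zeta|$. Apply this to one row at a time, conditionally on the other rows. It shows that replacing $E$ by $0$ does not increase the expected volume. Thus
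\[
\mathbb P\big(b\in\Psi(\Gamma)\big)\gtrsim r_1\cdots r_m\;\mathbb E\big|\det(\scp{a_l,f_k})_{l,k}\big|\gtrsim\eps^\beta,
\]
since by rotation invariance the last expectation is a positive number depending only on $m$ and $n$.

Repeat the random choice independently $\lesssim\eps^{-\beta}\ln(2M)$ times, so that each thick index fails in all trials with probability at most $1/(2M)$. With positive probability no thick index fails in all trials. The operators $T_\rho$, $\rho\in\mathcal R$, from all trials then form the required set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_op}]
By \eqref{lip}, the union of the sets from Lemmas \ref{lem_thin} and \ref{lem_thick} contains, for each $y\in V$, some $T$ with $\sigma(y,T)\ge-5\eps$. Replace $\eps$ by $\eps/5$.
\end{proof}

It remains to show that the exponent is optimal. Define $\No(m,n,\eps)$ like $\Nv(m,n,\eps)$, but with $D=\R^m_+$ and with positive operators in place of vectors. We need a set of points of which only few lie near any one affine subspace of dimension $n$.

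\begin{lemma}\label{lem_points}
Let $1\le m\le n$, $k\ge1$ and $L=(2k+1)2^k$. There are $2^{nk}$ distinct points $P_\omega=(s_\omega,\lambda_\omega)\in[0,L]^n\times[0,L]^m$ and a number $r\gtrsim k^{-1/m}2^{-(n-m)k/m}$ such that
\begin{enumerate}[(i)]
\item $|P_\omega-P_{\omega'}|_\infty\le|s_\omega-s_{\omega'}|^2$ for all $\omega,\omega'$;
\item every $n$-dimensional affine subspace of $\R^{n+m}$ is within Euclidean distance $r$ of $\lesssim k$ of the points.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=n+m$. The indices are the words $\omega=(\omega_0,\dots,\omega_{k-1})$ with $\omega_l\in\{0,1\}^n$. To every tail $(\omega_l,\dots,\omega_{k-1})$ attach an independent uniform random vector $\zeta(\omega_l,\dots,\omega_{k-1})\in[0,1]^q$. With $H_l=(l+2)2^{l+1}$, put
\[
P_\omega=\sum_{l=0}^{k-1}\Big(H_l\,(\omega_l,0)+2^l\zeta(\omega_l,\dots,\omega_{k-1})\Big).
\]
Since $\sum_{j<l}H_j=l2^{l+1}$, these points lie in $[0,L]^q$. For $\omega\ne\omega'$ let $l=l(\omega,\omega')$ be the largest position at which the words differ. Then
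\[
|s_\omega-s_{\omega'}|_\infty\ge H_l-l2^{l+1}-2^{l+1}=2^{l+1}\ge|\lambda_\omega-\lambda_{\omega'}|_\infty.
\]
So (i) holds for every outcome.

An affine subspace as in (ii) has the form $\{P\mid OP=b\}$, where $O$ is an $m\times q$ matrix with orthonormal rows. The distance of $P$ from it is $|OP-b|$. Fix $(O,b)$ and $0<r<1$, and call $\omega$ a \emph{hit} if $|OP_\omega-b|\le3r$.

Consider distinct words $\omega^1,\dots,\omega^p$, and for $j\ge2$ put $l_j=\min_{i<j}l(\omega^i,\omega^j)$. The random vector at level $l_j$ in $P_{\omega^j}$ occurs in none of the earlier points. Conditionally on all other random vectors, $\omega^j$ is therefore a hit with probability $\lesssim(r2^{-l_j})^m$. Given the earlier words, at most $p2^{n(l+1)}$ words $\omega^j$ have $l_j=l$. So the sum of these probability bounds over $\omega^j$ is at most
\[
p\,K_1kr^m2^{(n-m)k},
\]
where $K_1\ge1$ depends only on $m$ and $n$. Define $r$ by $K_1kr^m2^{(n-m)k}=e^{-2}$. The expected number of ordered $p$-tuples of distinct hits is then at most $2^{nk}(pe^{-2})^{p-1}$. Hence
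\begin{equation}\label{tail}
\mathbb P(\text{at least $p$ hits})\le2^{nk}\frac{(pe^{-2})^{p-1}}{p!}\le2^{nk}e^{2-p}.
\end{equation}

Only pairs $(O,b)$ with $|b|\le\sqrt qL+1$ matter in (ii). Among them choose a net of accuracy $r/(\sqrt qL)$ for $O$, in the operator norm, and of accuracy $r$ for $b$. It has $\lesssim(L/r)^{m(q+1)}$ elements, so the logarithm of its size is $\lesssim k$. The points within distance $r$ of a given subspace are all hits for a neighbouring pair of the net. By \eqref{tail} and a union bound, there is $p\lesssim k$ such that, with positive probability, every pair of the net has fewer than $p$ hits. This proves (ii).
\end{proof}

\begin{theorem}
For $m,n\ge1$ and $0<\eps\le1/2$,
\[
\eps^{-\beta}(\ln\tfrac1\eps)^{-2m-2}\lesssim\No(m,n,\eps)\lesssim\eps^{-\beta}(\ln\tfrac1\eps)^{m+1}.
\]
The lower bound holds already for linear problems.
\end{theorem}
\begin{proof}
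The upper bound follows from Theorem \ref{th_op} and Lemma \ref{lem_lin}(iii).

For the lower bound, first let $m\le n$ and take the test problem of the points from Lemma \ref{lem_points}. Suppose that
\begin{equation}\label{small}
3n\sqrt{m+n}\,L^2\eps\le r
\end{equation}
and $\sigma(y_\omega,T)\ge-\eps$. By Lemma \ref{lem_test} and \eqref{quadratic}, some convex combination $\sum_{\omega'}\pi_{\omega'}P_{\omega'}$ lies on the graph of the affine map $s\mapsto T^\top\tilde w(s)$ and satisfies
\[
\sum_{\omega'}\pi_{\omega'}|s_{\omega'}-s_\omega|^2\le3nL^2\eps.
\]
By Lemma \ref{lem_points}(i) and \eqref{small}, $P_\omega$ is within distance $r$ of this graph. By Lemma \ref{lem_points}(ii), one operator serves $\lesssim k$ of the points $y_\omega$. Therefore $\No(m,n,\eps)\gtrsim2^{nk}/k$.

Condition \eqref{small} holds if
\[
\eps\le K_2\,k^{-2-1/m}\,2^{-(m+n)k/m}
\]
for a suitable $K_2>0$ depending only on $m$ and $n$. Take the largest such $k\ge1$; if there is none, then $\eps\gtrsim1$ and the claim is trivial. We get $k\lesssim\ln\frac1\eps$ and $2^{nk}\gtrsim(\eps k^{2+1/m})^{-\beta}$. Since $\beta\le m$, the lower bound follows.

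For $m>n$, use the points constructed for $m=n$ and fill up each $\lambda_\omega$ with zeros. The same argument applies to the first $n$ components of $T^\top\tilde w(s)$ and gives the exponent $n/2$.
\end{proof}

\end{document}
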